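# Gaussian copula dependence between random vectors: arbitrary divergences and growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank-based estimation of the $\Phi$-dependence between $k$ random vectors of total dimension $q$ under a Gaussian copula. De Keyser and Gijbels (2023) proved asymptotic normality of the plug-in estimator for fixed $q$, assuming that the dependence measure is differentiable. We show that, away from independence, differentiability is automatic for every convex $\Phi$ whose dependence measure is locally finite. We then let $q$ grow with the sample size $n$. The plug-in estimator keeps its limit law for $q=o(n^{2/9})$, and a new estimator has the same limit law for $q=o(n^{2/5})$. For smooth $\Phi$ the exponents become $1/4$ and $1/2$. All four exponents are sharp. The new estimator is also minimax rate optimal in larger dimensions: the rate is $n^{-1/2}+q/n$ for smooth $\Phi$, and a kink away from $1$ changes it to $n^{-1/2}+k^{1/4}q/n$.

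## 1. Introduction

Dependence between groups of variables can be measured by a $\Phi$-divergence between their joint law and the product of the laws of the groups. Under a Gaussian copula this is a function $\mathcal D_\Phi(R)$ of the copula correlation matrix. Theorem 1 of De Keyser and Gijbels (2023), which builds on Klaassen and Wellner (1997) and Mordant and Segers (2022), concerns the estimator $\widehat{\mathcal D}$ obtained by substituting the normal scores rank correlation matrix. In standardized form, its conclusion is
$$\sqrt n\,\{\widehat{\mathcal D}-\mathcal D_\Phi(R)\}/\zeta_\Phi\xrightarrow{d}\mathcal N(0,1).\tag{1}$$
The dimension is fixed there. Fréchet differentiability of $\mathcal D_\Phi$ is a hypothesis, which is verified for the mutual information and the Hellinger distance. Sreekumar et al. (2022) give further limit theorems for divergences between two fixed distributions.

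The results in growing dimension that we know of concern smooth functionals. Singh and Póczos (2017) bound the mean squared error of a rank-based mutual information estimator by $O(q^2/n)$. For observed Gaussian data, Cai et al. (2015) and H. Zhao (2026) obtain limit laws for log-determinants. Closest to our work is Koltchinskii (2024), who constructs rate optimal and efficient estimators of $\operatorname{Tr}f(\Sigma)$ from Gaussian data when $f$ has many bounded derivatives. A general $\Phi$-dependence is not a trace functional, and $\Phi$ need not have even one derivative.

This article treats all convex $\Phi$ subject to a growth condition, called admissibility. In fixed dimension, admissibility amounts to local finiteness of $\mathcal D_\Phi$. Table 1 summarizes the results for well-conditioned matrices whose mutual information stays away from $0$ and $\infty$.

| Estimator | Admissible $\Phi$ | Regular (smooth) $\Phi$ |
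|---|---|---|
| Plug-in | $q=o(n^{2/9})$ | $q=o(n^{1/4})$ |
| Definition 2 below | $q=o(n^{2/5})$ | $q=o(n^{1/2})$ |

*Table 1: Dimensions for which (1) holds when $\Phi$ is strictly convex at 1. The exponents in the first row cannot be increased for the plug-in estimator. Those in the second row cannot be increased for any estimator.*

We write $\mathcal D_\Phi$ as an integral of the Hellinger transform, correct the bias of the logarithm of that transform, and cut off high frequencies. The main new ingredient is a bound on the decay of the transform in terms of the number of groups (Lemma 1), together with a minimax lower bound that matches it.

Several tools are borrowed. The decomposition of $\Phi$ into hinge functions is classical, see Liese and Vajda (2006). Recovering hinge divergences by Fourier inversion is a technique of privacy accounting (Zhu et al., 2022; Alghamdi et al., 2022). The bias correction is the generalized jackknife of Schucany et al. (1971), as used by Jiao and Han (2020) and Koltchinskii (2024). Our treatment of ranks starts from the columnwise coupling and conditioning argument of T. Zhao (2026). As in Karamikabir and Arashi (2026), we compare with centered latent data and use a correlation inequality for Gaussian pairs.

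Section 2 introduces the assumptions, and Section 3 studies $\mathcal D_\Phi$ through the Hellinger transform. The estimators and lower bounds are in Section 4, and Section 5 lists what remains open. Theorems 1–3 are proved in the Appendix.

## 2. Notation and assumptions

Let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_k)$ consist of $k\ge2$ groups of sizes $d_1,\dots,d_k$, and put $q=\sum_id_i$ and $m=\sum_{i<j}d_id_j$. The margins are continuous and unknown, and the copula is Gaussian with correlation matrix $R$. An i.i.d. sample of size $n$ therefore has the same ranks as a latent sample $Z^{(1)},\dots,Z^{(n)}$ from $\mathcal N(0,R)$.

For $I\subset\{1,\dots,n\}$, let $\widehat R_I$ be the correlation matrix of the scores $\phi^{-1}\{\text{rank}/(|I|+1)\}$. Here ranks are computed within $I$, and $\phi^{-1}$ is the standard normal quantile function. For the full sample we write $\widehat R_n$.

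We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb I$ for the identity. Gradients and Hessians of functions of a symmetric matrix refer to $\langle E,E'\rangle=\operatorname{Tr}(EE')$. The matrix $E_0$ keeps the $k$ diagonal blocks of $E$ and is zero elsewhere, and $E_{[z]}=E_0+z(E-E_0)$.

For positive definite $\Sigma$, let $L$ be the density of $\mathbb P_1=\mathcal N(0,\Sigma)$ with respect to $\mathbb P_0=\mathcal N(0,\Sigma_0)$. For convex $\Phi:(0,\infty)\to\mathbb R$ with $\Phi(1)=0$, the $\Phi$-dependence is $\mathcal D_\Phi(\Sigma)=\mathbb E_0\Phi(L)$. The matrix
$$A=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-\mathbb I$$
has zero diagonal blocks. Order its eigenvalues so that $|a_1|\ge\dots\ge|a_q|$. They do not change if $\Sigma$ is replaced by $D\Sigma D$ with $D$ positive diagonal. Under $\mathbb P_0$,
$$\log L=\frac12\sum_j\Big\{\frac{a_j}{1+a_j}\xi_j^2-\log(1+a_j)\Big\},\qquad \xi_j\text{ i.i.d. }\mathcal N(0,1).\tag{2}$$

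Fix $\sigma_-<0$ and $\sigma_+>1$. Put $\sigma(t)=\sigma_-$ for $t\le1$ and $\sigma(t)=\sigma_+$ for $t>1$. We regard $\Phi''$ as a nonnegative measure.

**Definition 1. (admissible and regular functions)** The function $\Phi$ is *admissible* if
$$\|\Phi\|=\int t^{1-\sigma(t)}\,\Phi''(dt)<\infty .$$
It is *regular* if, in addition, $\Phi''$ has a density for which $t^{2-\sigma(t)}\Phi''(t)$ is of bounded variation on $(0,\infty)$. A *kink* is an atom of $\Phi''$. We call $\Phi$ *strictly convex at* $1$ if $1$ lies in the support of $\Phi''$.

The mutual information, Hellinger and Jensen–Shannon functions are regular for all $\sigma_\pm$, and $(t-1)^2$ is regular if $\sigma_+>2$. The total variation function $|t-1|$ is admissible but not regular.

Let $\mathcal C(K)$ be the set of symmetric matrices $\Sigma$ satisfying the following conditions.

- **(C1)** The eigenvalues of $\Sigma$ lie in $[1/K,K]$.
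- **(C2)** $1/K\le\|A\|_F\le K$.
- **(C3)** $1+(1-\sigma_\pm)a_j\ge1/K$ for all $j$ and both signs.

Given (C1), condition (C2) says that the mutual information is bounded away from $0$ and $\infty$. If $\sigma_-$ and $\sigma_+$ are close enough to $0$ and $1$, then (C3) follows from (C1) after enlarging $K$. No sparsity is assumed.

The grouping, $q$ and $R$ may all vary with $n$. Positive constants $c,C$ may depend on fixed quantities such as $K$, $\sigma_\pm$ and $\Phi$. They never depend on $n$, $q$, the grouping or the matrix.

## 3. $\Phi$-dependence and the Hellinger transform

### *3.1. Representation and decay*

Let $\Gamma$ be the union of the two lines $s=\sigma_\pm+iu$, $u\in\mathbb R$. On $\Gamma$, both $|s|$ and $|s-1|$ are of order $1+|u|$. For $\Sigma\in\mathcal C(K)$ and $s\in\Gamma$, (2) gives the Hellinger transform
$$H_s(\Sigma)=\mathbb E_0L^s=e^{g_s(\Sigma)},\qquad g_s(\Sigma)=\frac12\sum_j\big[(1-s)\log(1+a_j)-\log\{1+(1-s)a_j\}\big],$$
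with principal logarithms.

Define the hinge functions $\psi_t(x)=(x-t)_+$ for $t>1$ and $\psi_t(x)=(t-x)_+$ for $t\le1$. Taylor's formula and the residue theorem give, respectively,
$$\Phi(x)=\Phi'(1+)(x-1)+\int\psi_t(x)\,\Phi''(dt),\qquad \psi_t(x)=\frac1{2\pi}\int_{\operatorname{Re}s=\sigma(t)}\frac{x^st^{1-s}}{s(s-1)}\,du .$$
For admissible $\Phi$, Fubini's theorem then yields
$$\mathcal D_\Phi(\Sigma)=\frac1{2\pi}\int_\Gamma\frac{\mu(s)H_s(\Sigma)}{s(s-1)}\,du,\qquad \mu(s)=\int_{\{t:\,\sigma(t)=\operatorname{Re}s\}}t^{1-s}\,\Phi''(dt).\tag{3}$$
We always have $|\mu(s)|\le\|\Phi\|$. For regular $\Phi$, integration by parts in $\log t$ gives $|\mu(s)|\le C/|s|$.

Fix an integer $r\ge1$ and put
$$N_s=1+\sum_j\min(1,|s|^2a_j^2),\qquad w(x)=x^{-1}+x^{-1/2}(1+x^2/k)^{-r}.$$
In particular, $w(|s|)\le C|s|^{-1/2}$ on $\Gamma$.

**Lemma 1.** *For $\Sigma\in\mathcal C(K)$ and $s\in\Gamma$, we have $|H_s(\Sigma)|\le Ce^{-cN_s}w(|s|)$.*

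*Proof.* Each summand of $g_{\sigma_\pm}$ is $O(a_j^2)$, so $H_{\sigma_\pm}\le C$. Taking moduli and using (C2),
$$|H_s|\le C\prod_j(1+cu^2a_j^2)^{-1/4}\le C\prod_j(1+c|s|^2a_j^2)^{-1/4}.$$
Consider numbers $x_j\ge0$ with maximum $x_*$, and put $y=\sum_j\min(1,x_j)$. Then $1+\sum x_j\le(1+x_*)(1+y)$ and $\prod(1+x_j)\ge(1+x_*)2^{y-1}$. Hence $\prod(1+x_j)\ge c(1+\sum x_j)e^{y/2}$. For any partition of $\{1,\dots,q\}$ into at most $4r+1$ sets $J$, it follows that
$$|H_s|\le Ce^{-cN_s}\prod_J\Big(1+|s|^2\sum_{j\in J}a_j^2\Big)^{-1/4}.\tag{4}$$

Suppose first that $\sum_{j\ge2}a_j^2\ge a_1^2/(8r)^2$. The even indices and the odd indices then each carry a fixed fraction of $\|A\|_F^2$. So (4) gives $|H_s|\le Ce^{-cN_s}|s|^{-1}$.

Otherwise $|a_1|\ge c$ and $|a_j|<|a_1|/(8r)$ for all $j\ge2$. We use the argument behind Hoffman's (1970) chromatic bound. Let $v$ be an eigenvector for $a_1$, and let $V$ be spanned by its $k$ block components. The compression of $A$ to $V$ has trace zero, because the diagonal blocks of $A$ vanish. Its compression to $V\cap v^\perp$, a space of dimension at most $k-1$, therefore has trace $-a_1$. By Ky Fan's maximum principle,
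$$\sum_{j=2}^k|a_j|\ge|a_1|.$$
We can thus choose greedily $4r$ disjoint sets $J\subset\{2,\dots,k\}$ with $|a_1|/(8r)\le\sum_J|a_j|\le|a_1|/(4r)$. Each has $\sum_Ja_j^2\ge c/k$, by the Cauchy–Schwarz inequality. The remaining indices, which include $1$, form the last set. Now (4) gives $|H_s|\le Ce^{-cN_s}|s|^{-1/2}(1+|s|^2/k)^{-r}$. $\square$

The second term of $w$ has integral of order $k^{1/4}$. The next example shows where this factor comes from.

**Example 1.** Take $h$ scalar groups with all correlations equal to $a/(h-1)$, where $a>-1$ is fixed and nonzero and $h$ is large. The eigenvalues of $A$ are $a$ and, with multiplicity $h-1$, $-a/(h-1)$. Put $t_0=(1+a)^{-1/2}$ and $b=a/\{2(1+a)\}$. By (2),
$$\log L=\log t_0+b\xi_1^2+W,$$
where $W$ is independent of $\xi_1$ and $\sqrt h\,W\xrightarrow{d}\mathcal N(0,a^2/2)$. Thus $0\le-W/b\le h^{-1/2}$ with probability at least $c$. The $\chi^2_1$ density is at least $cx^{-1/2}$ on bounded intervals, so
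$$\mathbb P_0(|\log L-\log t_0|\le\theta)\ge c\,\theta\,(h^{-1/2}+\theta)^{-1/2},\qquad 0<\theta\le1.\tag{5}$$
In particular, the density of $\log L$ at $\log t_0$ is at least $ch^{1/4}$.

### *3.2. Differentiability*

With $z=1-s$, define the homogeneous polynomials
$$P_{j,s}(E)=\frac{(-1)^{j-1}}{2j}\operatorname{Tr}\Big\{z(\Sigma^{-1}E)^j+s(\Sigma_0^{-1}E_0)^j-(\Sigma_{[z]}^{-1}E_{[z]})^j\Big\}$$
and the quadratic form $\mathcal Q(E)=\|\Sigma_0^{-1/2}(E-E_0)\Sigma_0^{-1/2}\|_F^2$.

**Lemma 2.** *Let $\Sigma\in\mathcal C(K)$, $s\in\Gamma$, and let $E$ be symmetric. If $|s|\|E\|\le c$, then $g_s(\Sigma+E)=g_s(\Sigma)+\sum_{j\ge1}P_{j,s}(E)$. For every symmetric $E$,*
$$\|\nabla P_{1,s}\|_F\le C|s|N_s^{1/2},\qquad \|\nabla^2P_{j,s}(E)\|\le(C|s|)^j\|E\|^{j-2}\quad(j\ge2),\tag{6}$$
$$|P_{j,s}(E)|\le q(C|s|\|E\|)^j,\qquad \big\|\nabla\{P_{2,s}-\tfrac14s(s-1)\mathcal Q\}(E)\big\|_F\le C|s|^2N_s^{1/2}\|E\|.\tag{7}$$
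*For some $c_1>0$, the $P_{j,s}$ are holomorphic in $s$ and satisfy (6)–(7) on all discs $\{|s-s'|\le c_1|s'|\}$ with $s'\in\Gamma$.*

*Proof.* Conjugation by $\Sigma_0^{-1/2}$ changes norms by bounded factors, so we may take $\Sigma_0=\mathbb I$. By (C2) and (C3), $|1+za_j|\ge c(1+|s||a_j|)$ on $\Gamma$, and hence on the discs if $c_1$ is small. Therefore $G=\Sigma_{[z]}^{-1}=(\mathbb I+zA)^{-1}$ satisfies
$$\|G\|\le C,\qquad\|G-\mathbb I\|_F\le CN_s^{1/2}.$$
Also $\|\Sigma^{-1}-\mathbb I\|_F\le C$, and the map $E\mapsto E_{[z]}$ increases either norm by a factor of at most $C|s|$.

We have $2g_s=z\log\det\Sigma+s\log\det\Sigma_0-\log\det\Sigma_{[z]}$, for a branch that is continuous along the segment from $\Sigma$ to $\Sigma+E$. The expansion is the logarithmic series of these three terms.

The bound on $|P_{j,s}|$ follows from $|\operatorname{Tr}B|\le q\|B\|$. The Hessian bound follows from $|\operatorname{Tr}(BVB'V')|\le\|B\|\|B'\|\|V\|_F\|V'\|_F$. Finally, replacing $G$ and $\Sigma^{-1}$ by $\mathbb I$ turns $P_{1,s}$ into $0$ and $P_{2,s}$ into $s(s-1)\mathcal Q/4$. The two remaining bounds then follow from the bounds on $G-\mathbb I$ and $\Sigma^{-1}-\mathbb I$, which give in particular $\|GE_{[z]}G-E_{[z]}\|_F\le C|s|N_s^{1/2}\|E\|$. $\square$

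**Proposition 1.**

*(a) Let $\Phi$ be admissible and $\Sigma\in\mathcal C(K)$. Then $\mathcal D_\Phi$ is continuously differentiable near $\Sigma$, with gradient*
$$M_\Phi(\Sigma)=\frac1{2\pi}\int_\Gamma\frac{\mu(s)H_s(\Sigma)}{s(s-1)}\,\nabla P_{1,s}\,du .\tag{8}$$
*Moreover, $\|M_\Phi(\Sigma)\|_F\le C$, and $\|M_\Phi(\Sigma+E)-M_\Phi(\Sigma)\|_F\le C\|E\|_F^{1/2}$ for $\|E\|_F\le c$.*

*(b) In the setting of (a), $\zeta_\Phi^2(\Sigma)=2\operatorname{Tr}\{(\Sigma M_\Phi)^2\}$ is positive unless $\Phi$ is affine. It is at least $c$ if $\Phi$ is strictly convex at $1$.*

*(c) Let $\Phi$ be any convex function with $\Phi(1)=0$. Suppose $\mathcal D_\Phi$ is finite near a positive definite $\Sigma\ne\Sigma_0$. Then there are $\sigma_\pm$ and $K$ for which $\Phi$ is admissible and $\Sigma\in\mathcal C(K)$.*

*Proof.* (a) Under (C1), the map $\Sigma\mapsto A$ is Lipschitz in Frobenius norm. A Frobenius ball of radius $c$ around $\Sigma$ thus lies in $\mathcal C(2K)$. On this ball, Lemmas 1 and 2 give $\|\nabla H_s\|_F\le C|s|^{1/2}$ and $\|\nabla^2H_s\|\le C|s|^{3/2}$. So (3) may be differentiated under the integral. The increment of the gradient is at most
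$$C\int_\Gamma|s|^{-1/2}\min(\|E\|_F,|s|^{-1})\,du\le C\|E\|_F^{1/2}.$$

(b) The derivative of $\lambda\mapsto\mathcal D_\Phi(\Sigma_{[\lambda]})$ at $1$ is $\langle M_\Phi,\Sigma-\Sigma_0\rangle\le C\zeta_\Phi$, so it suffices to bound this derivative from below. By (8) and Fubini's theorem, it is the $\Phi''$-integral of the corresponding derivatives for the hinges $\psi_t$.

Under $\mathbb P_1$ we have $\log L=\sum_ja_j\xi_j^2/2+\text{const}$, with new standard normal variables $\xi_j$. The score in $\lambda$ is $\sum_ja_j(\xi_j^2-1)/\{2(1+a_j)\}$. Since $L$ has no atoms, dominated convergence shows that the derivative for $\psi_t$ equals
$$\sum_j\frac{\operatorname{Cov}_1(\mathbf 1\{L>t\},a_j\xi_j^2/2)}{1+a_j}\ge K^{-2}\operatorname{Cov}_1(\mathbf 1\{L>t\},\log L).$$
The inequality holds because each covariance is nonnegative by monotonicity. The right side is positive for every $t$, since the $a_j$ take both signs and so $\log L$ has support $\mathbb R$.

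For the uniform bound, (C2) gives
$$\mathbb E_1(1-1/L)_+=\mathbb E_1(1/L-1)_+\ge1-\mathbb E_0L^{1/2}\ge c,$$
while $\mathbb E_1(1/L)^{1-\sigma_-}=H_{\sigma_-}\le C$. By Hölder's inequality, there is a constant $y_0>0$ such that both $\{\log L>y_0\}$ and $\{\log L<-y_0\}$ have $\mathbb P_1$-probability at least $c$. The last covariance is then at least $c$ for $|\log t|\le y_0$, and this set has positive $\Phi''$-mass.

(c) Choose $\lambda>\lambda'>1$ such that $\Sigma_{[\lambda]}$ is positive definite and has finite $\Phi$-dependence. Let $L'$ be its likelihood ratio. Let $a_+>0>a_-$ be the extreme eigenvalues of $A$, and set $\sigma_\pm=1+1/(\lambda'a_\pm)$. Then $\sigma_-<0$, $\sigma_+>1$ and $1+(1-\sigma_\pm)a_j\ge1-1/\lambda'$. So $\Sigma\in\mathcal C(K)$ for large $K$.

By (2), $\log L'$ has independent summands of the form $\xi^2/(2\sigma'_\pm)$, where $\sigma_\pm'=1+1/(\lambda a_\pm)$ has the sign of $\sigma_\pm$ and smaller modulus. Hence $\mathbb P_0(L'>2t)\ge ct^{-\sigma_+}$ for $t>1$, and $\mathbb P_0(L'<t/2)\ge ct^{-\sigma_-}$ for $t\le1$, where $c$ may here depend on $\Sigma$. It follows that $\mathbb E_0\psi_t(L')\ge ct^{1-\sigma(t)}$. Integrating against $\Phi''$ gives $c\|\Phi\|\le\mathcal D_\Phi(\Sigma_{[\lambda]})<\infty$. $\square$

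*Remark 1.* Invariance under diagonal scaling forces the diagonal of $M_\Phi R$ to vanish. Thus $\zeta_\Phi^2(R)$ agrees with the variance of De Keyser and Gijbels (2023) whenever their formula applies.

## 4. Statistical inference

From now on $R\in\mathcal C(K)$, and the objects of Section 3 are evaluated at $\Sigma=R$ unless an argument is shown. Fix an arbitrarily small $\eta\in(0,1/10)$. We distinguish two cases, each with its own rate.

- **Case 1:** $\Phi$ is admissible, $q\le n^{1/2-\eta}$, and $\rho_n=n^{-1/2}+k^{1/4}q/n$.
- **Case 2:** $\Phi$ is regular, $q\le n^{1-\eta}$, and $\rho_n=n^{-1/2}+q/n$.

Put
$$U=(n/q)^{1/2}n^{-\eta/20},\qquad\Gamma_U=\{s\in\Gamma:|u|\le U\},\qquad\kappa_n=\frac1{2\pi}\int_{\Gamma_U}\mu(s)H_s\,du.$$
By Lemma 1, $|\kappa_n|\le C(k^{1/4}+\log n)$. For regular $\Phi$ the integrand is $O(|s|^{-3/2})$, so $\kappa_n$ is bounded, and Fourier inversion gives
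$$\kappa_n=\mathbb E_0\{L^2\Phi''(L)\}+o(1).\tag{9}$$

### *4.1. The plug-in estimator*

**Theorem 1.** *Suppose that $\Phi$ is admissible and $q=O(n^{2/9})$, or that $\Phi$ is regular and $q=O(n^{1/4})$. If $\liminf\zeta_\Phi>0$, then*
$$\frac{\sqrt n}{\zeta_\Phi}\Big\{\mathcal D_\Phi(\widehat R_n)-\mathcal D_\Phi(R)-\frac{\kappa_nm}{2n}\Big\}\xrightarrow{d}\mathcal N(0,1).$$
*If $O$ is replaced by $o$ in the condition on $q$, the term $\kappa_nm/(2n)$ may be omitted.*

*Remark 2.* Fix $q$ and a positive definite $R\ne R_0$. By Proposition 1 and Theorem 1, (1) holds for every non-affine convex $\Phi$ such that $\mathcal D_\Phi$ is finite near $R$. This removes both analytic hypotheses of De Keyser and Gijbels (2023), namely differentiability and the interchange of derivative and integral. At $R=R_0$ their limit is degenerate, because $R_0$ minimizes $\mathcal D_\Phi$.

*Remark 3.* Both exponents are sharp. Take $k=q$. For the mutual information, (9) gives $\kappa_n\to1$, so (1) fails when $q\asymp n^{1/4}$.

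For the other exponent, take Example 1 with $h=q\asymp n^{2/9}$ and $a=-1/2$. Let $\Phi(t)=(t-\sqrt2)_+$, $\sigma_-=-1/2$ and $\sigma_+=3/2$. The second case in the proof of Lemma 1 applies, so extending the integral defining $\kappa_n$ to all of $\Gamma$ changes it by $O(qU^{-3/2})=o(1)$. By Fourier inversion, the extended integral is $\sqrt2$ times the density of $\log L$ at $\log\sqrt2$. Hence $\kappa_n\ge cq^{1/4}$ by (5), and (1) fails again.

### *4.2. A bias-corrected estimator*

Fix an integer $p\ge1+20/\eta$. After discarding a bounded number of observations, we may assume that $2^{p-1}$ divides $n$. For $i=0,\dots,p-1$, let $\mathcal I_i$ be the partition of $\{1,\dots,n\}$ into $2^i$ consecutive sets of equal size. Put
$$\nu_i=2^{-i}n-1,\qquad\gamma_i=\prod_{i'\ne i}\frac{\nu_i}{\nu_i-\nu_{i'}},\qquad\mathcal J[V_I]=\sum_{i=0}^{p-1}\gamma_i2^{-i}\sum_{I\in\mathcal I_i}V_I .$$
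The weights $\gamma_i$ are bounded. By Lagrange interpolation,
$$\sum_i\gamma_i=1,\qquad\sum_i\gamma_i\nu_i^{-j}=0\quad(1\le j\le p-1).\tag{10}$$

**Definition 2. (corrected estimator)** Let
$$\widetilde{\mathcal D}_{\Phi,n}=\frac1{2\pi}\int_{\Gamma_U}\frac{\mu(s)}{s(s-1)}\exp\big(\mathcal J[g_s(\widehat R_I)]\big)\,du.$$
We set $\widetilde{\mathcal D}_{\Phi,n}=0$ if some $\widehat R_I$ is singular or has $1+(1-\sigma_\pm)a_j\le0$ for some $j$.

The estimator is real by conjugate symmetry. It uses only ranks, a bounded number of eigendecompositions, and a one-dimensional integral.

**Theorem 2.** *Assume Case 1 or Case 2.*

*(a) We have $\widetilde{\mathcal D}_{\Phi,n}-\mathcal D_\Phi(R)=O_p(\rho_n)$. In Case 1, even*
$$\sup_{\|\Phi\|\le1}|\widetilde{\mathcal D}_{\Phi,n}-\mathcal D_\Phi(R)|=O_p(\rho_n).$$

*(b) Let $\omega=\sum_{i,i'}\gamma_i\gamma_{i'}2^{\min(i,i')}$ and*
$$v_n^2=\frac{\zeta_\Phi^2}n+\frac{\omega\kappa_n^2m}{2n^2}.$$
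*If $\liminf v_n/\rho_n>0$, then $\{\widetilde{\mathcal D}_{\Phi,n}-\mathcal D_\Phi(R)\}/v_n\xrightarrow{d}\mathcal N(0,1)$.*

*(c) Let $\Phi$ be strictly convex at $1$. Suppose that $k^{1/4}q=o(\sqrt n)$ in Case 1, or that $q=o(\sqrt n)$ in Case 2. Then $\widetilde{\mathcal D}_{\Phi,n}$ satisfies (1), also with $\zeta_\Phi(\widehat R_n)$ in place of $\zeta_\Phi(R)$.*

Since $k\le q$, part (c) covers every grouping when $q=o(n^{2/5})$, and it provides confidence intervals.

*Remark 4.* In Case 2, suppose that $\Phi''$ is continuous and positive and that $m\ge cq^2$. By (2), $\mathbb E_0(\log L)^2\le C$, so (9) gives $\kappa_n\ge c$. Also $\omega=1+\sum_{i\ge1}2^{i-1}(\sum_{i'\ge i}\gamma_{i'})^2\ge1$. Together with Proposition 1(b), this verifies the condition in (b). Asymptotic normality then holds throughout $q\le n^{1-\eta}$.

### *4.3. Lower bounds*

**Theorem 3.** *Let $\Phi$ be admissible and not affine, and let $q\le n$ and $\max_id_i\le2q/3$. If $K$ is large enough, there is $c>0$ such that, for all large $n$,*
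$$\inf_T\sup_{R\in\mathcal C(K)}\mathbb P\big(|T-\mathcal D_\Phi(R)|\ge c\rho_n^*\big)\ge\frac14,\qquad\rho_n^*=\frac1{\sqrt n}+\frac qn .$$
*The infimum is over all estimators, even with known margins.*

*Suppose in addition that $\Phi$ has a kink at a point $t_0\ne1$ with $1+(1-\sigma_\pm)(t_0^{-2}-1)>0$. Then the same holds with*
$$\rho_n^*=\frac1{\sqrt n}+\min\Big(k,\frac nq\Big)^{1/4}\,\frac qn.$$

Theorem 2 holds along every sequence of matrices in $\mathcal C(K)$, so its rate is uniform over this class. For the groupings in Theorem 3, $\rho_n$ is therefore the minimax rate in Case 2, and also in Case 1 for a function with such a kink. For $k=q$, no estimator is uniformly $\sqrt n$-consistent once $q/n^{1/2}\to\infty$. With such a kink, none is once $q/n^{2/5}\to\infty$.

## 5. Discussion

The limit law (1) needs no smoothness of $\Phi$. Smoothness matters only for how fast the dimension may grow, and a kink away from $1$ multiplies the dimension-dependent part of the minimax error by $k^{1/4}$.

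Several questions are not settled here. For the total variation distance the kink is at $1$, so Theorem 2 applies but only the first bound of Theorem 3 does. Its exact rate for growing $k$ is thus undetermined when $k^{1/4}q\gg\sqrt n$. Condition (C2) excludes sequences approaching independence. We do not claim that the constant $\omega$ is optimal, and we give no variance estimator outside Theorem 2(c). Finally, $p$ and $U$ were chosen to keep the proofs short, and the required $p$ is far too large for moderate samples. Practical tuning needs a separate study.

## References

Alghamdi, W., Asoodeh, S., Calmon, F. P., Gomez, J. F., Kosut, O., Sankar, L. and Wei, F. (2022). The saddle-point accountant for differential privacy. arXiv:2208.09595.

Cai, T. T., Liang, T. and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *J. Multivariate Anal.* 137, 161–172.

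Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2359–2388.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 1–40.

De Keyser, S. and Gijbels, I. (2023). Parametric dependence between random vectors via copula-based divergence measures. arXiv:2302.13611.

Hoffman, A. J. (1970). On eigenvalues and colorings of graphs. In *Graph Theory and its Applications*, 79–91. Academic Press.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* 66, 4392–4418.

Karamikabir, H. and Arashi, M. (2026). Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3, 55–77.

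Koltchinskii, V. (2024). Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Trans. Inform. Theory* 52, 4394–4412.

Mordant, G. and Segers, J. (2022). Measuring dependence between random vectors via optimal transport. *J. Multivariate Anal.* 189, 104912.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66, 524–533.

Singh, S. and Póczos, B. (2017). Nonparanormal information estimation. arXiv:1702.07803.

Sreekumar, S., Goldfeld, Z. and Kato, K. (2022). Limit distribution theory for $f$-divergences. arXiv:2211.11184.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhao, H. (2026). On the log determinant of sample correlation matrices under Gaussianity. arXiv:2608.00565.

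Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

Zhu, Y., Dong, J. and Wang, Y.-X. (2022). Optimal accounting of differential privacy via characteristic function. *Proc. AISTATS*; arXiv:2106.08567.

## Appendix

### Auxiliary results

*Gaussian bounds.* Write $V=O_*(x)$ if $(\mathbb E|V|^t)^{1/t}\le C_tx$ for every fixed $t\ge1$. Such bounds multiply, by Hölder's inequality.

Let $|I|=\nu+1\asymp n$, and let $S_I$ be the unbiased sample covariance matrix of the latent observations in $I$. Then $S_I-R$ is distributed as an average of $\nu$ independent copies of $Y_\ell=Z^{(\ell)}Z^{(\ell)\mathsf T}-R$. By Theorem 4.6.1 of Vershynin (2018),
$$\|S_I-R\|=O_*(\sqrt{q/n}),\qquad\text{and hence}\qquad\|S_I-R\|_F=O_*(q/\sqrt n).\tag{A1}$$
The Gaussian Poincaré inequality states that $\operatorname{Var}F(G)\le\|\operatorname{Cov}G\|\,\mathbb E\|\nabla F(G)\|^2$ for a Gaussian vector $G$. For a polynomial $f$ it gives
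$$\operatorname{Var}f(S_I-R)\le Cn^{-1}\,\mathbb E\{\|S_I\|\,\|\nabla f(S_I-R)\|_F^2\}.\tag{A2}$$

Let $\mathcal V$ be the covariance operator of $R_0^{-1/2}\{Y_1-(Y_1)_0\}R_0^{-1/2}$. It acts on the $m$-dimensional space of symmetric matrices with zero diagonal blocks, where it is the compression of $E\mapsto2(\mathbb I+A)E(\mathbb I+A)$. Its Hilbert–Schmidt distance from twice the identity is at most $4\sqrt q\|A\|_F+2\|A\|_F^2\le C\sqrt q$. Hence
$$\operatorname{Tr}\mathcal V=2m+O(q^{3/2}),\qquad\operatorname{Tr}\mathcal V^2=4m+O(q^{3/2}).\tag{A3}$$

*Frequency integrals.* Take $r\ge1/(8\eta)$ in Lemma 1. Put $b_n=k^{1/4}+\log n$ in Case 1 and $b_n=1$ in Case 2. Then
$$\int_{\Gamma_U}|\mu(s)|w(|s|)\,du\le Cb_n,\qquad \frac{b_nq}n\le C\rho_n,\qquad \frac{b_n\sqrt q}n=o(n^{-1/2}).\tag{A4}$$
We also have
$$\int_{\Gamma\setminus\Gamma_U}|\mu(s)|\,w(|s|)\,|s|^{-2}\,du=o(\rho_n).\tag{A5}$$
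Indeed, in Case 1, $U\ge n^{1/4}$ and $k\le U^{2-4\eta}$, so $w(x)\le2/x$ for $x\ge U$. The integral is then $O(U^{-2})=o(n^{-1/2})$. In Case 2 it is $O(U^{-5/2})=O(n^{-\eta/8}q/n)$.

Finally, restricting (8) to $\Gamma_U$ changes $M_\Phi$ by $O(U^{-1/2})=o(1)$ in Frobenius norm.

**Lemma 3.** *Let $q\le n^{1-\eta}$ and $|I|\asymp n$. There is a random symmetric matrix $\widehat S_I$ with the following properties.*

*(a) With probability tending to one, $\widehat S_I=D\widehat R_ID$ for a positive diagonal matrix $D$.*

*(b) $\|\widehat S_I-S_I\|_F=O_*(q\log^2n/n)$. In particular, (A1) also holds for $\widehat S_I$.*

*(c) Let $f$ be a polynomial with $\|\nabla f(0)\|_F\le\alpha$ and $\|\nabla^2f(E)\|\le\beta(1+\sqrt{n/q}\,\|E\|)^p$ for all $E$. Then*
$$\mathbb E|f(\widehat S_I-R)-f(S_I-R)|\le C\sqrt{\frac qn}\,(\log n)^4\Big(\frac\alpha{\sqrt n}+\frac{\beta q}n\Big).$$

*Proof.* Drop the index $I$. Let $Z$ be the column-centered latent data matrix, so that $S=Z^{\mathsf T}Z/\nu$. Its columns $Z_j$ are standard Gaussian vectors in the $\nu$-dimensional space $\mathbf 1^\perp$. The score columns $\widehat Z_j$ also lie in $\mathbf 1^\perp$. They are ordered in the same way as the $Z_j$, so $\widehat Z_j^{\mathsf T}Z_j>0$ almost surely. Define
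$$\Delta_j^*=\frac{\|Z_j\|^2}{\widehat Z_j^{\mathsf T}Z_j}\widehat Z_j-Z_j,\qquad\Delta_j=\Delta_j^*\,\mathbf 1\{\|\Delta_j^*\|\le\log n\},\qquad\widehat S=\frac{(Z+\Delta)^{\mathsf T}(Z+\Delta)}\nu .$$
The column $\Delta_j$ is an odd, permutation equivariant function of $Z_j$ alone. It is orthogonal to $Z_j$ and to $\mathbf 1$.

(a) It suffices to show that no column is truncated. The distance between $\widehat Z_j$ and the uncentered latent column equals the distance between the sorted column and the vector of scores. It is a $1$-Lipschitz function of the column, and it bounds $\|\widehat Z_j-Z_j\|$.

We claim that its mean square is $O(\log n)$. By Mills' ratio, $\phi^{-1}(x)$ is a Lipschitz function of $\log\{x/(1-x)\}$. For the $\ell$th uniform order statistic, this logit is distributed as $\log G_\ell-\log G'_{\nu+2-\ell}$, with gamma variables of the indicated shapes. Since $\mathbb E\log^2(G_\ell/\ell)\le C/\ell$, summing over $\ell$ proves the claim.

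Gaussian concentration and a union bound now show that, with probability tending to one, $\max_j\|\widehat Z_j-Z_j\|\le C\sqrt{\log n}$ and $\min_j\|Z_j\|\ge\sqrt\nu/2$. Let $\vartheta_j$ be the angle between $Z_j$ and $\widehat Z_j$. On this event $\|Z_j\|\sin\vartheta_j\le C\sqrt{\log n}$, so $\|\Delta_j^*\|=\|Z_j\|\tan\vartheta_j\le\log n$ for large $n$.

(b) Write $\widehat S-S=V_1+V_2$, with $V_1=(Z^{\mathsf T}\Delta+\Delta^{\mathsf T}Z)/\nu$ and $V_2=\Delta^{\mathsf T}\Delta/\nu$. Clearly $\|V_2\|_F\le q\log^2n/\nu$.

Gaussian regression gives $Z=Z_jR_{j\cdot}+W$, with $W$ independent of $Z_j$. In any orthonormal basis of $\mathbf 1^\perp$, the rows of $W$ are i.i.d. centered Gaussian with covariance at most $R$. Condition on $Z_j$ with $\Delta_j\neq0$, and take $\Delta_j/\|\Delta_j\|$ as the first basis vector. As $\Delta_j\perp Z_j$, we obtain
$$Z^{\mathsf T}\Delta_j=\|\Delta_j\|\,y,\qquad S=S'+yy^{\mathsf T}/\nu.\tag{A6}$$
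Conditionally on $Z_j$, the vector $y$ is centered Gaussian with covariance at most $R$ and is independent of $S'$. Thus $\|Z^{\mathsf T}\Delta_j\|=O_*(\sqrt q\log n)$, and $\|V_1\|_F=O_*(q\log n/n)$.

(c) Put $B=\nabla f(S-R)$. By (A1), $\|B\|_F=O_*(\alpha+\beta q/\sqrt n)$. By Taylor's formula and (b),
$$f(\widehat S-R)-f(S-R)=\langle B,V_1\rangle+\langle B,V_2\rangle+O_*(\beta q^2\log^4n/n^2).$$

The first term is $2\nu^{-1}\sum_j\mathbf e_j^{\mathsf T}BZ^{\mathsf T}\Delta_j$, where the $\mathbf e_j$ are the coordinate vectors. By (A6), the $j$th summand is $\|\Delta_j\|$ times
$$\mathbf e_j^{\mathsf T}\,\nabla f(S'-R+yy^{\mathsf T}/\nu)\,y.$$
This expression is odd in $y$, so it has conditional mean zero given $Z_j$ and $S'$. Its gradient in $y$ has norm at most $\|B\mathbf e_j\|+2\|\nabla^2f(S-R)\|\|y\|^2/\nu$. By the Poincaré inequality, the summand has $L^2$ norm at most $C\log n\,\{(\mathbb E\|B\mathbf e_j\|^2)^{1/2}+\beta q/n\}$. Summing over $j$ with the Cauchy–Schwarz inequality,
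$$\mathbb E|\langle B,V_1\rangle|\le\frac{C\log n}n\Big\{\sqrt q\Big(\alpha+\frac{\beta q}{\sqrt n}\Big)+\frac{\beta q^2}n\Big\}.$$

For the second term, note that $\Delta_j\Delta_j^{\mathsf T}$ is an even function of $Z_j$, so its Hermite expansion has no linear part. By permutation equivariance, its mean is a multiple of the projection onto $\mathbf 1^\perp$, with trace at most $\log^2n$. Mehler's formula therefore gives
$$\mathbb E(\Delta_j^{\mathsf T}\Delta_{j'})^2=\mathbb E\langle\Delta_j\Delta_j^{\mathsf T},\Delta_{j'}\Delta_{j'}^{\mathsf T}\rangle\le(\nu^{-1}+R_{jj'}^2)\log^4n .$$
Since $\|R\|_F^2\le K^2q$, we get $\mathbb E\|V_2\|_F^2\le Cq\log^4n/n^2$. Hence
$$\mathbb E|\langle B,V_2\rangle|\le C(\alpha+\beta q/\sqrt n)\sqrt q\,\log^2n/n.$$
Each of the three bounds is at most the one claimed. $\square$

By Lemma 3(a) and scale invariance, we may replace $\widehat R_I$ by $\widehat S_I$ in the next two proofs.

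### Proof of Theorem 1

Take $I=\{1,\dots,n\}$, $E=\widehat S_I-R$ and $\epsilon=\|E\|_F=O_p(q/\sqrt n)$. Under either hypothesis, $\rho_n\asymp n^{-1/2}$ and $b_nq^{3/2}/n=o(n^{-1/2})$. With probability tending to one, the segment $R+tE$, $0\le t\le1$, lies in $\mathcal C(2K)$. By (A5), we may then restrict (3) to $\Gamma_U$ at both endpoints.

By Lemma 1 and (6), the $j$th derivative of $t\mapsto H_s(R+tE)$ is at most $C(|s|\epsilon)^jw(|s|)$ in modulus, for $j\le3$. Thus
$$H_s(R+E)-H_s=H_s\{P_{1,s}(E)+\tfrac12P_{1,s}(E)^2+P_{2,s}(E)\}+O\big(|s|^2\epsilon^2\min(1,|s|\epsilon)\,w(|s|)\big).$$
We insert this in (3) and treat the terms in turn.

- The remainder contributes $O\{\epsilon^2(\log n+\epsilon k^{3/4})\}$ for admissible $\Phi$, and $O(\epsilon^{5/2})$ for regular $\Phi$. Each is $o_p(n^{-1/2})$ under the corresponding condition on $q$.
- By (A2) and Lemma 3(b), $\mathbb E|P_{1,s}(E)|^2\le C|s|^2N_s/n$. The squared term therefore contributes $O_p(b_n/n)$.
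- The linear term contributes $\langle M_\Phi,S_I-R\rangle+o_p(n^{-1/2})$.
- By (7) and (A4), the term $P_{2,s}$ contributes $\kappa_n\mathcal Q(E)/4+O_p(b_nq^{3/2}/n)$.

The variable $\mathcal Q(S_I-R)$ has mean $\operatorname{Tr}\mathcal V/(n-1)$, and by (A2) its standard deviation is $O(q/n)$. With (A3) and Lemma 3(b), this gives $\mathcal Q(E)=2m/n+O_p(q^{3/2}/n)$. Altogether,
$$\mathcal D_\Phi(\widehat R_n)-\mathcal D_\Phi(R)=\langle M_\Phi,S_I-R\rangle+\frac{\kappa_nm}{2n}+o_p(n^{-1/2}).$$
The first term is an average of $n-1$ i.i.d. centered Gaussian quadratic forms, each with variance $\zeta_\Phi^2$ and fourth moment at most $15\zeta_\Phi^4$. Lyapunov's theorem gives the limit. The last assertion follows from $|\kappa_n|m\le Cb_nq^2$. $\square$

### Proof of Theorem 2

*Removing the bias.* Let $P$ be a homogeneous polynomial of degree $j$, with $1\le j\le p$. Expand $P(\nu^{-1}\sum_{\ell\le\nu}Y_\ell)$ multilinearly and take expectations. Terms in which some index occurs only once vanish. A pattern with $h\le j/2$ distinct indices contributes a constant times $\nu^{-j}\nu(\nu-1)\cdots(\nu-h+1)$. The expectation is therefore a polynomial in $1/\nu$ of degree at most $j-1$, without constant term. By (10),
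$$\mathbb E\,\mathcal J[P(S_I-R)]=0.\tag{A7}$$

Put $\delta_n=U\sqrt{q/n}=n^{-\eta/20}$ and
$$\varepsilon_s=|s|\sqrt{N_s/n}+|s|^2q/n .$$
Let $\Omega$ be the union of the discs of Lemma 2 with centers in $\Gamma_U$. Since $N_s\le q+1$, we have $\varepsilon_s\le C\delta_n$ on $\Omega$. With $T_s=\sum_{j\le p}P_{j,s}$, define
$$W_j(s)=\mathcal J[P_{j,s}(S_I-R)]\quad(j=1,2),\qquad W_3(s)=\mathcal J[T_s(\widehat S_I-R)]-W_1(s)-W_2(s).$$

By (6), (A1), (A2) and (A7), the $L^2$ norm of $\mathcal J[P_{j,s}(S_I-R)]$ is at most $C|s|\sqrt{N_s/n}$ for $j=1$. For $2\le j\le p$, it is at most $C(|s|^2q/n)^{j/2}$. Lemma 3(c) applies to $T_s$ with $\alpha=C|s|N_s^{1/2}$ and $\beta=C|s|^2$, and $\sqrt{q/n}\log^4n\le C\delta_n$. Consequently, on $\Omega$,
$$\mathbb E|W_1(s)|+\mathbb E|W_2(s)|\le C\varepsilon_s,\qquad\mathbb E|W_3(s)|\le C\delta_n\varepsilon_s.\tag{A8}$$

We have $U\max_I\|\widehat S_I-R\|=O_p(\delta_n)$. So, with probability tending to one, the exceptional case in Definition 2 does not occur and the series of Lemma 2 applies on all of $\Gamma_U$. On that event,
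$$W(s):=\mathcal J[g_s(\widehat S_I)]-g_s(R)=W_1(s)+W_2(s)+W_3(s)+W_4(s),$$
where $W_4$ collects the tails of the series. By (7) and $\delta_n^{p-1}\le1/n$,
$$\sup_{s\in\Gamma_U}|W_4(s)|/\varepsilon_s=O_p(q\delta_n^{p-1})=o_p(1).\tag{A9}$$

*Exponentiating and integrating.* The set $\Gamma_U$ is covered by $O(\log n)$ discs of radius $c_1|s'|/2$ with centers $s'\in\Gamma_U$. On each of them, Cauchy's formula bounds a holomorphic function by twice the average of its modulus over the concentric circle of double radius. So (A8) gives $\mathbb E\sup_{\Gamma_U}|W_j|\le C\delta_n\log n$ for $j\le3$. With (A9), we get $\sup_{\Gamma_U}|W|=o_p(1)$.

Since $|e^x-1-x|\le|x|^2$ for $|x|\le1$, with probability tending to one we have on $\Gamma_U$
$$|e^W-1-W_1-W_2|\le o_p(1)(|W_1|+|W_2|)+2|W_3|+2|W_4|,$$
where the $o_p(1)$ factor does not depend on $s$. Moreover, Lemma 1 and (A4) give
$$\int_{\Gamma_U}|\mu(s)||H_s|\,\varepsilon_s\,|s|^{-2}\,du\le C(n^{-1/2}+b_nq/n)\le C\rho_n .$$
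Combining these bounds with (A5), (A8), (A9) and Markov's inequality,
$$\widetilde{\mathcal D}_{\Phi,n}-\mathcal D_\Phi(R)=\frac1{2\pi}\int_{\Gamma_U}\frac{\mu(s)H_s}{s(s-1)}\{W_1(s)+W_2(s)\}\,du+o_p(\rho_n),\tag{A10}$$
and the integral is $O_p(\rho_n)$. In Case 1 we bounded only integrals of absolute values, in which $\Phi$ enters through $|\mu|\le\|\Phi\|$. The bound is thus simultaneous in $\Phi$, which proves (a).

*The leading term and its variance.* By (7), (A2) and (A7), the difference between $W_2(s)$ and $\frac14s(s-1)\mathcal J[\mathcal Q(S_I-R)]$ has $L^2$ norm at most $C|s|^2N_s^{1/2}\sqrt q/n$. Its contribution to (A10) is $O_p(b_n\sqrt q/n)=o_p(\rho_n)$. Therefore
$$\widetilde{\mathcal D}_{\Phi,n}-\mathcal D_\Phi(R)=F+o_p(\rho_n),\qquad F=\mathcal J[f(S_I-R)],\qquad f(E)=\langle M_\Phi,E\rangle+\tfrac14\kappa_n\mathcal Q(E).$$
By (A7), $\mathbb EF=0$.

Let $\bar Y_I$ be the average of the $Y_\ell$ over $I$. Then
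$$\bar Y_I=(1-|I|^{-1})(S_I-R)+|I|^{-1}Y',$$
where $Y'$ is a copy of $Y_1$, formed from the sample mean and independent of $S_I$. Expanding the square shows that replacing $S_I-R$ by $\bar Y_I$ changes $F$ in $L^2$ by
$$O\{n^{-1}+b_n(q^2n^{-2}+qn^{-3/2})\}=o(\rho_n).$$
The Poincaré inequality gives $\operatorname{Var}\mathcal Q(Y_1)\le Cq^3$. The diagonal terms of the $\mathcal Q(\bar Y_I)$ thus contribute a standard deviation $O\{b_n(q/n)^{3/2}\}=o(\rho_n)$. What remains is
$$\frac1n\sum_\ell\langle M_\Phi,Y_\ell\rangle+\frac{\kappa_n}{4n^2}\sum_{\ell\ne\ell'}c_{\ell\ell'}\,\mathcal Q(Y_\ell,Y_{\ell'}),$$
where $\mathcal Q(\cdot,\cdot)$ is the bilinear form of $\mathcal Q$ and
$$c_{\ell\ell'}=\sum_i\gamma_i2^i\,\mathbf 1\{\ell\text{ and }\ell'\text{ lie in the same set of }\mathcal I_i\}.$$

The two sums are uncorrelated, and so are the terms belonging to different unordered pairs. The partitions are nested, so $\sum_{\ell\ne\ell'}c_{\ell\ell'}^2=\omega n^2+O(n)$. Also $\mathbb E\,\mathcal Q(Y_1,Y_2)^2=\operatorname{Tr}\mathcal V^2$. By (A3) and (A4),
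$$\operatorname{Var}F=\frac{\zeta_\Phi^2}n+\frac{\omega\kappa_n^2}{8n^2}\operatorname{Tr}\mathcal V^2+o(\rho_n^2)=v_n^2+o(\rho_n^2).$$

*Normal approximation.* We use Theorem 2.2 of Chatterjee (2009). Let $F$ be a $C^2$ function of a centered Gaussian vector whose covariance has operator norm at most $K$, and suppose $\mathbb EF^4<\infty$. Then the total variation distance from $F$ to the normal law with the same mean and variance is at most
$$2\sqrt5\,K^{3/2}\,(\mathbb E\|\nabla F\|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F .$$

Our $f$ satisfies
$$\|\nabla f(E)\|_F\le C(1+b_n\|E\|_F),\qquad\|\nabla f(E)\|\le C(1+b_n\|E\|),\qquad\|\nabla^2f\|\le Cb_n.$$
As a function of the latent sample, $f(S_I-R)$ has gradient norm at most $C(\|S_I\|/n)^{1/2}\|\nabla f\|_F$. Its Hessian has norm at most $Cn^{-1}(\|\nabla f\|+\|S_I\|\|\nabla^2f\|)$. By (A1), $\|\nabla F\|=O_*(\rho_n)$ and $\|\nabla^2F\|=O_*(b_n/n)$. If $v_n\ge c\rho_n$, the distance is $O\{b_n/(n\rho_n)\}=o(1)$. This proves (b).

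Under the assumptions of (c), $b_nq/n=o(n^{-1/2})$, and $\zeta_\Phi\ge c$ by Proposition 1(b). So $v_n\sim\zeta_\Phi/\sqrt n\asymp\rho_n$, and (b) gives (1). For the full sample, $\|\widehat S_I-R\|_F=o_p(1)$. Since $\zeta_\Phi$ is scale invariant, Proposition 1(a) gives $\zeta_\Phi(\widehat R_n)-\zeta_\Phi(R)=o_p(1)$. $\square$

### Proof of Theorem 3

We use Le Cam's method. Suppose that two laws of the sample, or mixtures of such laws, are within $1/2$ in total variation. Suppose also that $\mathcal D_\Phi$ is constant on each, with values differing by $2\delta$. Then every estimator errs by at least $\delta$ with probability at least $1/4$ at one of the matrices involved. We take standard normal margins. It suffices to treat each term of $\rho_n^*$ separately.

*The term $n^{-1/2}$.* Give two coordinates from different groups a small fixed correlation $a>0$, and let all other correlations be zero. By the proof of Proposition 1(b), $\mathcal D_\Phi$ has a positive derivative in $a$, which does not depend on $q$. For small $c$, Pinsker's inequality shows that the samples at $a$ and $a+c/\sqrt n$ are within $1/2$ in total variation. This also settles the theorem for $q<12$, so we now assume $q\ge12$.

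*An undetectable perturbation.* Choose $h$ coordinates from distinct groups, with $2\le h\le q/6$. Let $R_*$ have correlations $a/(h-1)$ among them and zero correlations elsewhere. The values of $h$ and $a$ are specified below.

Since $\max d_i\le2q/3$, the groups can be divided into two families with at least $q/3$ coordinates each. From each family choose $d=\lfloor q/6\rfloor$ coordinates not yet used. Let $\mathbf x$ and $\mathbf y$ be supported on these two sets, with independent uniform entries $\pm d^{-1/2}$. In the manner of Cai and Ma (2013), consider the alternatives
$$R_*+B,\qquad B=\theta(\mathbf x\mathbf y^{\mathsf T}+\mathbf y\mathbf x^{\mathsf T}),\qquad\theta^2=c_0d/n,$$
where $c_0\le1/4$ is a small constant.

Let $B'$ be an independent copy of $B$, and put $\alpha=\mathbf x^{\mathsf T}\mathbf x'$ and $\beta=\mathbf y^{\mathsf T}\mathbf y'$. By a Gaussian integral, the $\chi^2$-divergence of the mixture from the law at $R_*$ satisfies
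$$1+\chi^2=\mathbb E\det(\mathbb I-BB')^{-n/2}=\mathbb E(1-\theta^2\alpha\beta)^{-n}\le\mathbb Ee^{c_0d(\alpha^2+\beta^2)}\le(1-2c_0)^{-1}\le2.$$
Here we used that $\sqrt d\,\alpha$ and $\sqrt d\,\beta$ are independent normalized sums of random signs, hence sub-Gaussian with parameter one. The total variation distance is therefore at most $1/2$.

*The change in $\Phi$-dependence.* At $R_*+B$, the likelihood ratio factors as $L_*L_\theta$. The factors are independent under $\mathbb P_0$. The first belongs to $R_*$, and the second has eigenvalues $\pm\theta$ in (2). In particular, $\mathcal D_\Phi(R_*+B)$ does not depend on $\mathbf x$ and $\mathbf y$.

As $\theta\to0$, $\theta^{-1}\log L_\theta$ converges in law to $(\xi_1^2-\xi_2^2)/2$. For small $c_0$, the events $\{\log L_\theta>2\theta\}$ and $\{\log L_\theta<-2\theta\}$ thus both have probability at least $c$. Because $\mathbb E_0L_\theta=1$,
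$$\mathbb E_0\psi_t(xL_\theta)-\psi_t(x)=\begin{cases}\mathbb E_0(xL_\theta-t)_+,&x\le t,\\ \mathbb E_0(t-xL_\theta)_+,&x>t.\end{cases}$$
This is always nonnegative, and it is at least $ct\theta$ when $|\log(x/t)|\le\theta$. Hence
$$\mathcal D_\Phi(R_*+B)-\mathcal D_\Phi(R_*)\ge c\,\theta\int t\;\mathbb P_0(|\log L_*-\log t|\le\theta)\,\Phi''(dt).\tag{A11}$$

For the first assertion, take $h=2$ and a small fixed $a>0$. By (2), $\log L_*$ is a shifted difference of two independent scaled $\chi_1^2$ variables, so its density is bounded below on compact sets. Since $\Phi''\ne0$, the right side of (A11) is at least $c\theta^2\ge cq/n$.

For the second assertion, we may assume that $k$ exceeds a large constant, since otherwise it follows from the first. Take $h=\lfloor k/6\rfloor$ and $a=t_0^{-2}-1$. Keeping only the atom at $t_0$ in (A11) and using (5), we obtain the lower bound
$$c\,\theta^2(h^{-1/2}+\theta)^{-1/2}\ge c\,\min\Big(k,\frac nq\Big)^{1/4}\frac qn .$$

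In both constructions, the diagonal blocks are identity matrices, and the nonzero eigenvalues of $A$ are among $a$, $-a/(h-1)$ and $\pm\theta$. By the choice of $a$ and the condition on $t_0$, all matrices used lie in $\mathcal C(K)$ when $c_0$ is small and $K$ is large. $\square$
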